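# Maximal monotone sums for which every closedness condition fails

Claude

*Autonomous unpublished manuscript*

**Abstract.** For maximal monotone operators $S$ and $T$ on reflexive Banach spaces, Boţ, Csetnek and Wanka attached to each pair of representative functions a closedness condition which guarantees that $S+A^*TA$ is maximal monotone. We characterize the maximal monotone operators on a reflexive space $X$ that have a decomposition $S+A^*TA$ for which all these conditions fail. They include every operator with more than one representative function. One can take $S=0$ and $T$ acting on $X\times\mathbb R^2$, and for $S=0$ the number two is in general optimal. For sums $S+T$ on $X$ itself, a densely defined linear maximal monotone operator has such a decomposition exactly when it is unbounded and its adjoint is not skew. Nevertheless, the subspace on which closedness is tested cannot be reduced. With $T$ acting on the product of $X$ and a Hilbert space, we construct a nonmaximal $A^*TA$ for which closedness fails at exactly one point, for every representative function.

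**Key Words.** maximal monotone operator, representative function, Fitzpatrick function, closedness condition

**AMS subject classification.** 47H05, 46N10, 47B44

## 1 Introduction

Since Rockafellar's sum theorem ([15]), much work has gone into weakening the hypotheses under which $S+A^*TA$ is maximal monotone. Here $S:X\rightrightarrows X^*$ and $T:Y\rightrightarrows Y^*$ are maximal monotone and $A:X\to Y$ is linear and continuous. In general Banach spaces even Rockafellar's hypothesis is insufficient ([17], [3]). In reflexive spaces, which are our setting, there are the interior-point conditions of Pennanen ([12]) and of Penot and Zălinescu ([13]), and the weaker closedness conditions of Boţ, Grad and Wanka ([7], [8]).

Boţ, Csetnek and Wanka ([5]) extended the latter to a family of sufficient conditions, one for each pair of representative functions of $S$ and $T$. Each asks that a certain convex set be closed regarding a certain subspace. This suggests two ways of improving their theorem. One may try to obtain a necessary condition by choosing the representative functions well, or one may try to test closedness on a smaller set. We determine how far each of them leads.

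The first succeeds only for very special operators. Theorem 1 characterizes the maximal monotone operators $R$ such that every decomposition $R=S+A^*TA$ fulfills at least one condition of the family. Such an operator must have a unique representative function. Among subdifferentials on $\mathbb R^n$, only the translates of normal cone operators of closed convex cones qualify.

Theorem 4 treats sums $R=S+T$ on the given space. It assumes that the affine hull of the domain of $R$ is dense, and that $R$ is strongly monotone or is linear with an adjoint that is not skew. The closedness conditions then cover all these decompositions only when the interior-point condition already does. For the Dirichlet Laplacian on an interval we give an explicit decomposition into two linear operators which violates the whole family.

The second way is settled by Theorem 3: a test set suffices if and only if it contains the graph of the pairing function. Hence no proper convex subset of the subspace used in [5] suffices. The examples come from Theorem 2, which prescribes the sets in the closedness condition for all representative functions at once.

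The closest earlier results known to us are the following. Closedness conditions for a fixed pair of representative functions are related to sum formulae for enlargements in [4]. Pointwise closedness conditions characterize the range of a sum in [6]. In [1] the Fitzpatrick function of a nonmaximal sum of unbounded linear operators is shown to differ from the partial infimal convolution of those of the summands. For two normal cone operators the representative functions are unique, and necessity amounts to comparing the closed epigraph condition with the normal cone sum formula, a subject studied in [11]. The new feature of our counterexamples is that the sum is prescribed and all representative functions are controlled simultaneously.

Section 2 collects notation and rewrites the closedness conditions by means of a polarity. Section 3 contains the results for $S+A^*TA$. Section 4 deals with finite dimensional spaces, sums, the Laplacian and subdifferentials, and Section 5 states two questions.

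## 2 Preliminaries

### 2.1 Elements of convex analysis

Throughout, $X\neq\{0\}$ is a real reflexive Banach space and $Z=X\times X^*$. For $w=(x,x^*)$ and $z=(y,y^*)$ in $Z$ we put $\mathrm{pr}_1(w)=x$, $\|w\|^2=\|x\|^2+\|x^*\|^2$ and
$$c(w)=\langle x^*,x\rangle,\qquad [w,z]=\langle x^*,y\rangle+\langle y^*,x\rangle,\qquad j(w)=\tfrac12\|w\|^2 .$$
Thus
$$c(w-z)=c(w)+c(z)-[w,z],\qquad |c|\le j,\qquad [w,z]\le j(w)+j(z).$$
The same symbols are used on other spaces. The form $[\cdot,\cdot]$ identifies $Z$ with its dual. The conjugate of $h:Z\to\overline{\mathbb R}$ is $h^\square(z)=\sup_w\{[w,z]-h(w)\}$, and $j^\square=j$. We write $\delta_C$ for the indicator function of a set $C$.

The *polar* of $E\subseteq Z\times\mathbb R$ is
$$E^\circ=\{(z,\beta)\in Z\times\mathbb R:\ r+\beta\ge[w,z]\ \ \forall (w,r)\in E\}.$$
Polarity reverses inclusions, and $(\mathrm{epi}\,h)^\circ=\mathrm{epi}\,h^\square$.

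**Definition 1.** A set $E\subseteq Z\times \mathbb R$ is a *projected epigraph* if
$$E=\{(w,r):\ \kappa(w,s)\le r\text{ for some }s\in\mathbb R\},$$
where $\kappa:Z\times\mathbb R\to\overline{\mathbb R}$ is proper, convex, lower semicontinuous, nonincreasing in $s$, and equal to $+\infty$ for $s<0$.

The epigraph of a proper, convex and lower semicontinuous function on $Z$ is an example. Every $\kappa$ as in Definition 1 is the supremum of its minorants of the form
$$\ell(w,s)=[w,z]-ts-\beta,\qquad z\in Z,\ \beta\in\mathbb R,\ t>0. \tag{1}$$
Indeed, each continuous affine minorant of $\kappa$ has this form with $t\geq0$, and it remains a minorant when $t$ is increased.

### 2.2 Monotone operators

We identify an operator $R:X\rightrightarrows X^*$ with its graph and write $D(R)=\mathrm{pr}_1(R)$. It is *monotone* if $c(a-a')\ge0$ for all $a,a'\in R$. It is *strongly monotone* if $c(a-a')\ge\mu\|\mathrm{pr}_1(a-a')\|^2$ for some $\mu>0$ and all $a,a'\in R$. We put $c_R=c+\delta_R$, denote by $\varphi_R=c_R^\square$ the Fitzpatrick function, and set $\psi_R=\varphi_R^\square$.

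A *representative function* of a maximal monotone $R$ is a convex lower semicontinuous function $h\ge c$ which equals $c$ exactly on $R$.

**Proposition 1.** ([9], [10], [13]) *Let $R$ be maximal monotone. A convex lower semicontinuous function $h$ is a representative function of $R$ if and only if $\varphi_R\le h\le\psi_R$. Both $\varphi_R$ and $\psi_R$ are representative functions, and $h^\square$ is one whenever $h$ is.*

A *decomposition* of an operator $R$ on $X$ is an equality $R=S+A^*TA$, where $Y$ is a reflexive Banach space, $A:X\to Y$ is linear and continuous, and $S$, $T$ are maximal monotone. A pair $f=(f_S,f_T)$ of representative functions of $S$ and $T$ is *admissible* if
$$A(\mathrm{pr}_1(\mathrm{dom} f_S))\cap \mathrm{pr}_1(\mathrm{dom} f_T)\ne\emptyset.$$
This is automatic when $R\neq\emptyset$. Let $\Delta_X^A=\{(x,Ax):x\in X\}$ and
$$U_f=\{(x^*+A^*y^*,x,y,r):\ f_S^\square(x,x^*)+f_T^\square(y,y^*)\le r\}.$$
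The condition introduced in [5] is
$$CQ(f)\qquad\quad \mathrm{cl}(U_f)\cap(X^*\times\Delta_X^A\times\mathbb R)=U_f\cap(X^*\times\Delta_X^A\times\mathbb R).$$

**Proposition 2.** ([5, Theorem 2 and Remark 3], [13, Corollary 14]) *Let $f$ be admissible. If $CQ(f)$ holds, then $S+A^*TA$ is maximal monotone. Moreover, $CQ(f)$ follows from the interior-point condition*
$$(IP)\qquad \bigcup_{\lambda>0}\lambda\big(A(\mathrm{pr}_1(\mathrm{dom} f_S))-\mathrm{pr}_1(\mathrm{dom} f_T)\big)\ \text{ is a closed linear subspace}.$$
*Condition $(IP)$ holds if and only if $0$ is an interior point of $A(D(S))-D(T)$ relative to the closed affine hull of this set. In particular, it does not depend on $f$.*

We identify $Z\times\mathbb R$ with $X^*\times\Delta_X^A\times\mathbb R$ through $((x,x^*),r)\mapsto(x^*,x,Ax,r)$. Let $E_f$ and $F_f$ be the intersections of this subspace with $U_f$ and $\mathrm{cl}(U_f)$, respectively. Then $E_f\subseteq F_f$, and $CQ(f)$ says that $E_f=F_f$. We put $f^\square=(f_S^\square,f_T^\square)$ and
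$$\widehat E=E_{(\psi_S,\psi_T)}=\{((x,x^*+A^*y^*),r):\ \varphi_S(x,x^*)+\varphi_T(Ax,y^*)\le r\}.$$
Note that $f$ is admissible if and only if $E_{f^\square}\neq\emptyset$.

**Lemma 1.** *Consider a decomposition of $R$ and a pair $f$.*

*(i) One has $\mathrm{epi}\,c_R\subseteq E_f\subseteq\widehat E$, and $(w,c(w))\in E_f$ only if $w\in R$.*

*(ii) If $E_f\neq\emptyset$, then $E_f$ is a projected epigraph.*

*(iii) If $f$ is admissible, then $F_f=(E_{f^\square})^\circ$. Hence $\widehat E^{\,\circ}\subseteq F_f\subseteq\mathrm{epi}\,\varphi_R$.*

**Proof.** Part (i) follows from Proposition 1.

For (ii), take
$$\kappa((x,x^*),s)=\inf\{f_S^\square(x,x^*-A^*y^*)+f_T^\square(Ax,y^*):\ \|y^*\|\le s\}.$$
This function is convex and is bounded below by $c(x,x^*)$. Since closed balls of $Y^*$ are weakly compact, the infimum is attained for $s\ge 0$ and $\kappa$ is lower semicontinuous.

For (iii), put $h(x,y,x^*,y^*)=f_S(x,x^*)+f_T(y,y^*)$ and $L(x,x^*,y^*)=(x,Ax,x^*,y^*)$, as in [5]. Then $U_f=(L^*\times\mathrm{id}_{\mathbb R})(\mathrm{epi}\,h^*)$, where $h^*$ is the usual conjugate. The infimal function of $h^*$ through $L^*$ has the conjugate $h\circ L$, which is proper by admissibility. The Fenchel–Moreau theorem gives $\mathrm{cl}(U_f)=\mathrm{epi}(h\circ L)^*$. Finally,
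$$(h\circ L)^*(u^*,u,Au)=\sup\{[w,(u,u^*)]-r:\ (w,r)\in E_{f^\square}\}.$$
This proves the equality. The inclusions follow by applying (i) to $f^\square$ and taking polars. $\square$

In particular, $\widehat E\subseteq\mathrm{epi}\,\varphi_R$ whenever $R\ne\emptyset$. The next lemma allows us to refute all the conditions at once.

**Lemma 2.** *Consider a decomposition of $R\neq\emptyset$. If $\widehat E^{\,\circ}\not\subseteq\widehat E$, then $CQ(f)$ fails for every $f$. This is the case if $\widehat E^{\,\circ}$ contains points $(z,\beta)$ and $(z',\beta')$ with $\beta+\beta'<[z,z']$.*

**Proof.** If $CQ(f)$ holds, then $\widehat E^{\,\circ}\subseteq F_f=E_f\subseteq\widehat E$. For the second assertion, $(z',\beta')\in\widehat E^{\,\circ}$ and $\beta+\beta'<[z,z']$ imply $(z,\beta)\notin\widehat E$. $\square$

## 3 The closedness conditions for the operator $S+A^*TA$

Let $W$ be a Hilbert space and let $T$ be maximal monotone on $Y=X\times W$. We write the points of $Y\times Y^*$ as $(w;\eta,\eta^*)$, with $w\in Z$ and $\eta,\eta^*\in W$, and similarly when there are more factors.

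The *decomposition given by $T$* is the one with $S=0$ and $Ax=(x,0)$. The only representative function of the zero operator is $\delta_{X\times\{0\}}$ ([5, Section 4.1]). Therefore
$$E_f=\{(w,r):\ f_T^\square(w;0,\eta^*)\le r\ \text{ for some }\eta^*\in W\}.\tag{2}$$

The following construction imposes prescribed affine lower bounds on $\varphi_T$, and hence on every representative function of $T$. Each bound is produced by two points of the graph. One additional factor separates these points, and a second one corrects their value of $c$.

**Lemma 3.** *Let $M\subseteq Z\times\mathbb R$ have a monotone projection onto $Z$. Let $\ell_i(w,s)=[w,z_i]-t_is-\beta_i$, $i\in I$, be functions of the form (1) such that $\ell_i(w,s)\le c(w)$ for all $(w,s)\in M$. Then there exist a Hilbert space $H$ and a maximal monotone operator $T$ on $X\times H\times\mathbb R$ such that*

*(i) $(w;0,0;0,s)\in T$ for all $(w,s)\in M$;*

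*(ii) $\varphi_T(w;0,\eta^*;0,s)\ge\ell_i(w,s)$ for all $i\in I$, $w\in Z$, $\eta^*\in H$ and $s\in\mathbb R$.*

*If $I$ is countable, one can take $H=\mathbb R$.*

**Proof.** Consider points $b_i^\pm=(z_i;\pm p_i,\pm p_i;-t_i,\sigma_i)$, where $p_i\in H$ and $\sigma_i\in\mathbb R$ are to be chosen subject to
$$c(b_i^\pm)=c(z_i)+\|p_i\|^2-t_i\sigma_i=\beta_i.\tag{3}$$
The points $a=(w;0,0;0,s)$ with $(w,s)\in M$ form a monotone set. Moreover,
$$c(a-b_i^\pm)=c(w)-\ell_i(w,s)\ge0,\qquad c(b_i^+-b_i^-)=4\|p_i\|^2\ge0 .$$
For $i\ne m$ and any choice of the two signs,
$$c(b_i^\pm-b_m^\pm)\ge\beta_i+\beta_m-[z_i,z_m]-2|\langle p_i,p_m\rangle|+t_i\sigma_m+t_m\sigma_i.\tag{4}$$
We make the right-hand side nonnegative.

Suppose first that $I\subseteq\mathbb N$. Choose numbers $p_i>0$ successively, and let (3) determine $\sigma_i$. For $m<i$, the right-hand side of (4) is a quadratic polynomial in $p_i$ with leading coefficient $t_m/t_i>0$. Every sufficiently large $p_i$ therefore works for all $m<i$.

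For arbitrary $I$, take $H=\ell^2(I)$ and put
$$N_i=\max\{1/t_i,\ j(z_i)+|\beta_i|\},\qquad \sigma_i=2N_i^2.$$
Then $\beta_i-c(z_i)+t_i\sigma_i\ge N_i>0$, so a multiple $p_i$ of the $i$-th unit vector satisfies (3). If $N_m\le N_i$, the right-hand side of (4) is at least $-2N_i+2N_i^2/N_m\ge0$. The other case is symmetric.

Let $T$ be a maximal monotone extension of the set of all the points $a$ and $b_i^\pm$. Then (i) holds. Testing the definition of $\varphi_T$ with $b_i^\pm$ gives
$$\varphi_T(w;0,\eta^*;0,s)\ge\ell_i(w,s)\pm\langle\eta^*,p_i\rangle,$$
and (ii) follows. $\square$

We can now say for which operators the theorem of [5] has a converse.

**Theorem 1.** *Let $R$ be a maximal monotone operator on $X$. The following statements are equivalent:*

*(a) every decomposition of $R$ fulfills $CQ(f)$ for every $f$;*

*(b) every decomposition of $R$ given by an operator $T$ on $X\times\mathbb R^2$ fulfills $CQ(f)$ for at least one $f$;*

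*(c) every projected epigraph which contains $\mathrm{epi}\,c_R$ contains $\mathrm{epi}\,\varphi_R$.*

*All three are false if $R$ has more than one representative function.*

**Proof.** If (c) holds, Lemma 1 gives $F_f\subseteq\mathrm{epi}\,\varphi_R\subseteq E_f$, which is (a). Clearly (a) implies (b). Applying (c) to $\mathrm{epi}\,\psi_R$ shows that (c) implies $\varphi_R=\psi_R$.

It remains to assume that (c) fails and to refute (b). In both cases below we apply Lemma 3 to a countable family and to a set $M$ whose projection is $R$. The monotone operator $A^*TA$ then contains $R$, so it equals $R$.

*Case 1: $\varphi_R\ne\psi_R$.* Take $(z,\beta)\in\mathrm{epi}\,\varphi_R\setminus\mathrm{epi}\,\psi_R$. Since $\mathrm{epi}\,\psi_R=(\mathrm{epi}\,\varphi_R)^\circ$, there is $(z',\beta')\in\mathrm{epi}\,\varphi_R$ with $\beta+\beta'<[z,z']$. Use $M=R\times\{0\}$ and the functions
$$[w,z]-s/m-\beta,\qquad [w,z']-s/m-\beta',\qquad m=1,2,\dots$$
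They do not exceed $c(w)$ on $M$, because $\beta\ge\varphi_R(z)$ and $\beta'\ge\varphi_R(z')$.

If $(w,r)\in\widehat E$, then $r\ge\varphi_T(w;0,\eta^*;0,s)$ for some $\eta^*$ and $s$. Letting $m\to\infty$ in Lemma 3(ii), we obtain $r\ge[w,z]-\beta$ and $r\ge[w,z']-\beta'$. Thus $(z,\beta),(z',\beta')\in\widehat E^{\,\circ}$, and Lemma 2 applies.

*Case 2: $\varphi_R=\psi_R$.* There is a projected epigraph $E\supseteq\mathrm{epi}\,c_R$, defined by a function $\kappa$, which misses a point $(z,\beta)\in\mathrm{epi}\,\varphi_R$. For each $m\in\mathbb N$ we have $\kappa(z,m)>\beta$. Choose a minorant $\ell_m$ of $\kappa$ of the form (1) with $\ell_m(z,m)>\beta$. Use these functions and
$$M=\{(w,s):\ w\in R,\ \kappa(w,s)\le c(w)\}.$$
Given $\eta^*$ and $s$, take $m\ge s$. Then
$$\varphi_T(z;0,\eta^*;0,s)\ge\ell_m(z,s)\ge\ell_m(z,m)>\beta.$$
Hence $(z,\beta)\notin\widehat E$. On the other hand, $(z,\beta)\in\mathrm{epi}\,\psi_R=(\mathrm{epi}\,\varphi_R)^\circ\subseteq\widehat E^{\,\circ}$. Lemma 2 applies again. $\square$

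With a larger auxiliary space, the sets $E_f$ and $F_f$ themselves can be prescribed.

**Theorem 2.** *For a nonempty set $E\subseteq Z\times\mathbb R$ the following statements are equivalent:*

*(a) some operator on $X$ has a decomposition with $E_f=E$ for every $f$;*

*(b) $E$ is a projected epigraph and $E\subseteq E^\circ$.*

*In (a) one has $F_f=E^\circ$ for every $f$. The decomposition can be taken to be given by an operator on the product of $X$ and a Hilbert space.*

**Proof.** If (a) holds, every pair is admissible. Lemma 1 shows that $E$ is a projected epigraph and that $E\subseteq F_f=E^\circ$.

Assume (b), and let $\kappa$ define $E$. For $\xi=(w,r)\in E$, the inclusion $E\subseteq E^\circ$ gives $r\ge c(w)$. Let $q_\xi\in\ell^2(E)$ be $\sqrt{r-c(w)}$ times the unit vector with index $\xi$, and put $a_\xi^\pm=(w;\pm q_\xi,\pm q_\xi)$. Then $c(a_\xi^\pm)=r$ and $c(a_\xi^+-a_\xi^-)\geq0$. For $\xi'=(w',r')\in E$ different from $\xi$, and any signs,
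$$c(a_\xi^\pm-a_{\xi'}^\pm)=r+r'-[w,w']\ge0.$$
So these points form a monotone operator on $X\times\ell^2(E)$.

Apply Lemma 3 on this space to
$$M=\{(a_\xi^\pm,s):\ \xi=(w,r)\in E,\ \kappa(w,s)\le r\}$$
and to all minorants of $\kappa$ of the form (1), regarded as independent of the new variables. The hypothesis holds because $\ell(w,s)\le r=c(a^\pm_\xi)$ on $M$. We obtain an operator $T$ on $X\times\ell^2(E)\times H\times\mathbb R$.

Let $f_T$ be any representative function of $T$. Since $f_T^\square\ge\varphi_T$, Lemma 3(ii) gives
$$f_T^\square(w;0,\eta_1^*;0,\eta_2^*;0,s)\ge\kappa(w,s).$$
By (2), $E_f\subseteq E$. Conversely, let $\xi=(w,r)\in E$ and $\kappa(w,s)\le r$. Both points $(a_\xi^\pm;0,0;0,s)$ lie in $T$, so $f_T^\square$ equals $r$ at each of them. At their midpoint, convexity gives $f_T^\square(w;0,0;0,0;0,s)\le r$. Hence $\xi\in E_f$. $\square$

**Remark 1.** For a maximal monotone $R$, take $E=\mathrm{epi}\,\psi_R$. By Lemma 1(i) we obtain a decomposition of $R$ with $E_f=\mathrm{epi}\,\psi_R$ and $F_f=\mathrm{epi}\,\varphi_R$ for every $f$. Taking the closure thus leads from the largest representative function of $R$ to the smallest.

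For $\Sigma\subseteq Z\times\mathbb R$, consider the weaker condition
$$CQ_\Sigma(f)\qquad\quad F_f\cap\Sigma=E_f\cap\Sigma .$$
Call $\Sigma$ *sufficient* if, for all $Y,A,S,T$ and every admissible $f$, this condition implies that $S+A^*TA$ is maximal monotone. Let $Q=\{(w,c(w)):w\in Z\}$.

**Theorem 3.** *For every $\xi_0\in Q$ there is a nonmaximal operator $A^*TA$ on $X$, with $T$ acting on the product of $X$ and a Hilbert space, such that every $f$ is admissible and $F_f\setminus E_f=\{\xi_0\}$. A set $\Sigma$ is sufficient if and only if $\Sigma\supseteq Q$. The only convex sufficient set is $Z\times\mathbb R$.*

**Proof.** Let $\xi_0=(w_0,c(w_0))$. The function $h_0(w)=j(w-w_0)+[w,w_0]-c(w_0)$ satisfies $h_0^\square=h_0$. The set $E=\mathrm{epi}\,h_0\setminus\{\xi_0\}$ is the projected epigraph defined by
$$\kappa(w,s)=\max\{j(w-w_0),e^{-s}\}+[w,w_0]-c(w_0)\qquad(s\ge0).$$
It is dense in $\mathrm{epi}\,h_0$, so $E^\circ=\mathrm{epi}\,h_0$. Theorem 2 yields $T$ with $F_f\setminus E_f=\{\xi_0\}$ for all $f$. By Lemma 1(i),
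$$A^*TA=(w_0+J)\setminus\{w_0\},$$
where $J=\{w:j(w)=c(w)\}$ is the duality map. This operator is not maximal. Hence every sufficient set contains $Q$.

The converse uses the Fenchel duality argument of [2] and [5]. Assume $CQ_Q(f)$, put $R=S+A^*TA$, and let $w$ satisfy $c(w-a)\ge0$ for all $a\in R$. The function $h(v)=\inf\{r:(v,r)\in E_{f^\square}\}$ is proper and convex, $h\ge c$, and $F_f=\mathrm{epi}\,h^\square$. The continuous convex function $g(v)=j(v-w)-[v,w]+c(w)$ satisfies $h+g\ge c+g\ge0$. By Fenchel duality ([18]) there is $z$ with $h^\square(z)+g^\square(-z)\le0$, that is,
$$h^\square(z)-c(z)+c(z-w)+j(z-w)\le0.\tag{5}$$
As $c+j\ge0$, we get $(z,c(z))\in F_f$, and $CQ_Q(f)$ gives $z\in R$. Then $h(z)=c(z)$, so $h^\square(z)\ge c(z)$. Also $c(z-w)\ge0$. Now (5) forces $w=z\in R$. Thus $R$ is maximal.

Finally, the midpoint of the points $(w\pm d,c(w\pm d))$ is $(w,c(w)+c(d))$. Since $c(d)$ takes all real values, the convex hull of $Q$ is $Z\times\mathbb R$. $\square$

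## 4 Particular cases

### 4.1 The operator $A^*TA$ in finite dimensional spaces

We first make the criterion of Theorem 1 explicit.

**Corollary 1.** *For $X=\mathbb R^n$, the statements of Theorem 1 hold if and only if $\mathrm{epi}\,\varphi_R$ is the convex hull of $\mathrm{epi}\,c_R$.*

**Proof.** Projected epigraphs are convex, and $\mathrm{co}(\mathrm{epi}\,c_R)\subseteq\mathrm{epi}\,\varphi_R$. It therefore suffices to show that $\mathrm{co}(\mathrm{epi}\,c_R)$ is a projected epigraph. This follows if the convex set
$$C=\mathrm{co}\{(a,c(a),\|a\|^4):a\in R\}+\{0\}\times\mathbb R_+^2$$
is closed, since one can then take $\kappa(w,s)=\inf\{r:(w,r,s)\in C\}$.

Consider a convergent sequence in $C$. By Carathéodory's theorem, its terms can be written with a fixed number of points $a_i\in R$ and weights $\lambda_i$. The products $\lambda_i\|a_i\|^4$ stay bounded. Along a subsequence the weights converge, and each $a_i$ either converges in the closed set $R$ or tends to infinity. In the latter case $\lambda_i(1+\|a_i\|+|c(a_i)|)\to0$, while the contribution to the last coordinate is nonnegative. The remaining indices therefore represent the limit as an element of $C$. $\square$

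The next result shows that $\mathbb R^2$ cannot be replaced by $\mathbb R$ in Theorem 1(b). Note that the identity has more than one representative function, since $\varphi_{\mathrm{id}}(x,x^*)=\frac14\|x+x^*\|^2$ and $\psi_{\mathrm{id}}=c_{\mathrm{id}}$.

**Proposition 3.** *Let $X=\mathbb R^n$, $\dim Y\le n+1$, $S=0$ and $A^*TA=\mathrm{id}$. Then $CQ(\varphi_S,\varphi_T)$ holds.*

**Proof.** Put $R=\mathrm{id}$. The mapping $A$ is injective, because $A^*$ is onto. If $A$ is bijective, $(IP)$ holds. So assume $Y=X\times\mathbb R$ and $Ax=(x,0)$.

If the last coordinate vanishes on $D(T)$, or takes both signs there, then $(IP)$ holds again. After a reflection, we may thus assume that every point of $T$ has the form $b=(z;-t,\sigma)$ with $t\ge0$, and that some $\bar b=(\bar z;-\bar t,\bar\sigma)\in T$ has $\bar t>0$.

We claim that $(w,r)\in\widehat E$ whenever $r>\varphi_R(w)$. For $f=(\varphi_S,\varphi_T)$ this gives
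$$F_f=\widehat E^{\,\circ}\subseteq\mathrm{epi}\,\psi_R=\mathrm{epi}\,c_R\subseteq E_f,$$
as required.

If the claim fails for $(w,r)$, then $\varphi_T(w;0,k)>r$ for all $k\in\mathbb N$. So there are $b_k=(z_k;-t_k,\sigma_k)\in T$ such that, with $\beta_k=c(b_k)$,
$$[w,z_k]-kt_k-\beta_k>r.\tag{6}$$
For each $a\in R$ there is $s_a$ with $(a;0,s_a)\in T$, and monotonicity gives
$$\beta_k\ge[a,z_k]-c(a)-s_at_k.\tag{7}$$
Let $N_k=1+\|z_k\|$. From (6), and from (7) with $a=0$, we obtain $t_k/N_k\to0$ and $\beta_k=O(N_k)$. The inequality $c(b_k-\bar b)\ge0$ reads
$$\bar t\sigma_k\ge[z_k,\bar z]-\beta_k-c(\bar b)-t_k\bar\sigma.$$
Hence $\sigma_k\ge-\alpha N_k$ for some constant $\alpha$, and
$$c(z_k)=\beta_k+t_k\sigma_k\ge\beta_k-\alpha t_kN_k.\tag{8}$$

Suppose that $(z_k)$ is unbounded. Along a subsequence, $N_k\to\infty$ and $z_k/N_k\to d\ne0$. By (8), $c(d)\ge0$. By (7), $[\cdot,d]$ is bounded above on the subspace $R$, so it vanishes there. Then $d=(y,-y)$ with $y\neq0$, and $c(d)<0$, a contradiction.

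So along a subsequence $z_k\to z$, $\beta_k\to\beta$ and $t_k\to0$. From (7) and (8) we get $\varphi_R(z)\le\beta\le c(z)$. Thus $z\in R$ and $\beta=c(z)$. Now (6) yields $r\le[w,z]-c(z)\le\varphi_R(w)$, again a contradiction. $\square$

### 4.2 The operator $S+T$

We turn to decompositions with $Y=X$ and $A=\mathrm{id}_X$.

**Remark 2.** Let $R$ violate Theorem 1(c), let $T$ be the operator constructed in the proof, and let $S$ be the normal cone operator of $X\times\{0\}$ in $X\times\mathbb R^2$. Then $S+T=R\times(\{0\}\times\mathbb R^2)$ is maximal monotone. For this sum, $\widehat E$ and $\widehat E^{\,\circ}$ are the products of the former sets with $\{0\}\times\mathbb R^2$. By Lemma 2, every $CQ(f)$ fails. Such sums therefore exist already on $\mathbb R^3$.

When the affine hull of $D(R)$ is dense, there are no unused dimensions in which to apply Lemma 3. We replace them by a discontinuous linear functional. It plays the part of a boundary value in the extension theory of dissipative operators (compare [14]).

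**Lemma 4.** *Let $R$ be maximal monotone and let $\rho\in X^*$ satisfy*
$$c(a-a')\ge\langle\rho,\mathrm{pr}_1(a-a')\rangle^2\quad\text{for all }a,a'\in R,\tag{9}$$
$$c(a-a')<2\langle\rho,\mathrm{pr}_1(a-a')\rangle^2\quad\text{for some }a,a'\in R.\tag{10}$$
*Let $V\subseteq V_1$ be dense linear subspaces of $X$ with $\mathrm{pr}_1(\mathrm{dom}\,\varphi_R)\subseteq V$. Let $\gamma$ be a nonzero linear functional on $V_1$ which vanishes on $V$, and let $T_0:V_1\to X^*$ be linear with*
$$\langle T_0y,y\rangle=(\gamma(y)+\langle\rho,y\rangle)^2\qquad\forall y\in V_1.\tag{11}$$
*Then $R-T_0$ and $T_0$ are monotone. Any maximal monotone extensions $S$ and $T$ of them satisfy $S+T=R$ and violate $CQ(f)$ for every $f$.*

**Proof.** Monotonicity follows from (9) and (11). The monotone operator $S+T$ contains $R$, so it equals $R$.

Let $(w,r)\in\widehat E$. Write $w=(x,u^*+v^*)$ with $\varphi_S(x,u^*)+\varphi_T(x,v^*)\le r$. Since $\widehat E\subseteq\mathrm{epi}\,\varphi_R$, we have $x\in V$.

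The functional $\gamma+\rho$ is discontinuous on $V_1$, so its kernel $N$ is dense in $X$. For $y\in N$, (11) and its polarization give $\langle T_0y,y\rangle=0$ and $\langle T_0y,x\rangle=-\langle T_0x,y\rangle$. Therefore
$$\sup_{y\in N}\langle v^*-T_0x,y\rangle\le\varphi_T(x,v^*)<+\infty,$$
which forces $v^*=T_0x$.

For $a=(y,y^*)\in R$, the point $(y,y^*-T_0y)$ lies in $S$. Hence
$$r-c(w)\ge\varphi_S(x,u^*)-\langle u^*,x\rangle\ge-\langle u^*-y^*+T_0y,x-y\rangle=-c(w-a)+\langle\rho,x-y\rangle^2 .$$
For $\tau\in\mathbb R$ and $z=a+(0,2\tau\rho)$, it follows that
$$r+c(z)+\tau^2-[w,z]=r-c(w)+c(w-z)+\tau^2\ge(\langle\rho,x-y\rangle-\tau)^2\ge0.$$
Thus $(z,c(z)+\tau^2)\in\widehat E^{\,\circ}$ for every $a\in R$ and every $\tau\in\mathbb R$.

Now take $a,a'$ as in (10) and put
$$\tau=-\langle\rho,\mathrm{pr}_1(a-a')\rangle,\qquad z=a+(0,2\tau\rho),\qquad z'=a'-(0,2\tau\rho).$$
Then
$$(c(z)+\tau^2)+(c(z')+\tau^2)-[z,z']=c(z-z')+2\tau^2=c(a-a')-2\tau^2<0,$$
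and Lemma 2 applies. $\square$

Let $R$ be a densely defined linear maximal monotone operator. The set
$$R^\perp=\{z\in Z:[z,a]=0\ \ \forall a\in R\}$$
is the graph of $-R^*$. On it $\varphi_R=0$, and hence $c\le0$. The adjoint $R^*$ is called *skew* if $c=0$ on $R^\perp$.

**Theorem 4.** *Let $R$ be maximal monotone on $X$, with $\mathrm{aff}(D(R))$ dense in $X$. Assume that $R$ is strongly monotone, or that $R$ is linear and $R^*$ is not skew. The following statements are equivalent:*

*(a) every decomposition $R=S+T$ fulfills $CQ(f)$ for at least one $f$;*

*(b) every decomposition $R=S+T$ fulfills $(IP)$;*

*(c) $\mathrm{aff}(D(R))=X$.*

*If $R$ is linear and (c) fails, then (a) is violated by linear operators $S$ and $T$.*

**Proof.** The cone in $(IP)$ contains the cone generated by $\mathrm{co}\,D(R)-\mathrm{co}\,D(R)$, which is the linear span of $D(R)-D(R)$. So (c) implies (b), and (b) implies (a) by Proposition 2.

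Assume that (c) fails. Translating $S$ by $(x,x^*)$ and $T$ by $(x,0)$ transforms the sets $U_f$ by an affine homeomorphism which preserves the subspace in $CQ(f)$. We may thus assume $(0,0)\in R$. Then $\mathrm{span}\,D(R)$ is a proper dense subspace of $X$.

*Step 1: a biorthogonal system.* Put
$$\mathcal B=\{w:\|w\|\le1,\ \varphi_R(w)\le1\},\qquad B=\mathrm{pr}_1(\mathcal B-\mathcal B),\qquad V=\bigcup_{\lambda>0}\lambda B.$$
The sets $\mathcal B$ and $B$ are convex and weakly compact, and $B$ is symmetric. Since $\varphi_R(0)=0$, every point of $\mathrm{dom}\,\varphi_R$ has a positive multiple in $\mathcal B$. Thus $V$ is a dense subspace containing $\mathrm{pr}_1(\mathrm{dom}\,\varphi_R)$.

If $V=X$, the pair $(R,R)$ would fulfill $(IP)$. By Proposition 2, $D(R)-D(R)$ would be a neighbourhood of $0$, which is excluded. So $B$ is not a neighbourhood of $0$. Separation gives unit vectors $g_m\in X^*$ with $\sup_B|g_m|\to0$.

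We claim that for any numbers $\varepsilon_k>0$, $k\geq 1$, there are $e_k\in\mathrm{span}\,D(R)$ and $e_k^*\in X^*$ with
$$\langle e_i^*,e_k\rangle=\delta_{ik},\qquad\|e_k^*\|=1,\qquad\|e_k\|\le3^k,\qquad\sup_B|e_k^*|\le\varepsilon_k.\tag{12}$$
Suppose the terms with index less than $k$ have been chosen, and let $Px=\sum_{i<k}\langle e_i^*,x\rangle e_i$. Since $e_i\in V$, we have $P^*g_m\to0$. For large $m$, the normalization $e_k^*$ of $g_m-P^*g_m$ satisfies the last inequality in (12), and it vanishes on the earlier $e_i$.

By density there is $y\in\mathrm{span}\,D(R)$ with $\langle e_k^*,y\rangle=1$ and $\|y\|\le2$. Put $e_k=y-Py$. Biorthogonality holds, and $\|e_k\|\le2(1+\sum_{1\le i<k}3^i)\le3^k$. This proves the claim.

*Step 2: some $\rho\neq0$ satisfies (9).* This covers all strongly monotone $R$. By density, the right-hand side of (9) is not identically zero. Replacing $\rho$ by its largest positive multiple which satisfies (9), we obtain (10) as well.

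Use (12) with $\varepsilon_k=32^{-k}$, and put
$$\nu_0=0,\qquad \nu_k=4^ke_k^*,\qquad x_0=\sum_{k\ge1}4^{-k}e_k,\qquad V_1=V+\mathbb Rx_0 .$$
Then $\langle\nu_k,x_0\rangle=1$ for $k\ge1$, while $\langle\nu_k,y\rangle=O(8^{-k})$ for $y\in V$. For $y\in V_1$ we can therefore define
$$\gamma(y)=\lim_k\langle\nu_k,y\rangle,\qquad Ky=\sum_{k\ge1}\langle\nu_k-\nu_{k-1},y\rangle(\nu_k+\nu_{k-1}),$$
the series being absolutely convergent. The functional $\gamma$ vanishes on $V$, and $\gamma(x_0)=1$. Telescoping gives $\langle Ky,y\rangle=\gamma(y)^2$. So
$$T_0y=Ky+(2\gamma(y)+\langle\rho,y\rangle)\rho$$
satisfies (11), and Lemma 4 refutes (a).

*Step 3: no $\rho\ne0$ satisfies (9).* Now $R$ is linear, $\mathcal B$ is symmetric, and there is $z\in R^\perp$ with $c(z)<0$. If $(0,\rho)\in\mathcal B$, then $\langle\rho,y\rangle^2\le4\langle Ry,y\rangle$ on $D(R)$, so $\rho=0$. Since $\mathcal B$ is weakly compact and convex, the minimax theorem ([18]) gives
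$$\inf_{\nu\in X^*}\ \max_{w\in\mathcal B}\{[w,z]-\langle\nu,\mathrm{pr}_1(w)\rangle\}=\max\{[w,z]:\ w\in\mathcal B,\ \mathrm{pr}_1(w)=0\}=0.$$
Choose $\nu_k\in X^*$ such that
$$|[w,z]-\langle\nu_k,\mathrm{pr}_1(w)\rangle|\le8^{-k}\qquad\forall w\in\mathcal B.\tag{13}$$
Then use (12) with $\varepsilon_k=8^{-k}/(1+\|\nu_k\|)$.

For $y\in D(R)$, (13) and $z\in R^\perp$ give $\langle\nu_k,y\rangle=O(8^{-k})$. Hence
$$T_0y=\sum_{k\ge1}4^k\big(\langle\nu_k,y\rangle e_k^*-\langle e_k^*,y\rangle\nu_k\big)$$
converges absolutely on $D(R)$, and $\langle T_0y,y\rangle=0$. Let $S$ and $T$ be maximal monotone extensions of $R-T_0$ and $T_0$. As before, $S+T=R$.

Let $(w,r)\in\widehat E$ and $x=\mathrm{pr}_1(w)$. Then $r\ge\varphi_R(w)\ge0$, so $x\in V$. Moreover, $\varphi_T(x,v^*)<+\infty$ for some $v^*$. Testing with all multiples of $(e_i,T_0e_i)$ yields $\langle T_0e_i,x\rangle=-\langle v^*,e_i\rangle$. Consequently
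$$4^i\langle\nu_i,x\rangle=\langle v^*,e_i\rangle+\sum_{k\ge1}4^k\langle\nu_k,e_i\rangle\langle e_k^*,x\rangle=O(\|e_i\|)=O(3^i).$$
By (13), $[w,z]=\lim_i\langle\nu_i,x\rangle=0$. Thus $(z,0)$ and $(-z,0)$ lie in $\widehat E^{\,\circ}$. As $[z,-z]=-2c(z)>0$, Lemma 2 refutes (a).

*Step 4: linearity.* If $R$ is linear, so are $T_0$ and $R-T_0$ in both constructions. By Zorn's lemma, choose $S$ and $T$ maximal among their linear monotone extensions. They are maximal monotone, because a point which is monotonically related to a monotone subspace spans with it a monotone subspace. They are single-valued, because their domains are dense. $\square$

**Corollary 2.** *A densely defined linear maximal monotone operator $R$ on $X$ has a decomposition $R=S+T$ which violates $CQ(f)$ for every $f$ if and only if $R$ is unbounded and $R^*$ is not skew.*

**Proof.** Since $R$ is closed and densely defined, it is bounded exactly when $D(R)=X$. So Theorem 4 settles the case where $R^*$ is not skew.

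If $R^*$ is skew, then $\varphi_R=c=0$ on $R^\perp$, whence $R^\perp\subseteq R$. It follows that $\varphi_R(w)\ge\sup_{z\in R^\perp}[w,z]$, so $\mathrm{dom}\,\varphi_R\subseteq R^{\perp\perp}=R$. Thus $\varphi_R=c_R$, which means that $R$ is non-enlargeable (see [16]). Statement (c) of Theorem 1 then holds, and so does every $CQ(f)$. $\square$

### 4.3 An example

For differential operators, the functional $\gamma$ can be an actual boundary value.

**Example 1.** Let $X=L^2(0,1)$, and let $Ru=-u''$ on $H^2\cap H^1_0$. Identifying numbers with constant functions, define
$$Su=-u''-2u'-9\int_0^1u,\qquad D(S)=H^2\cap H_0^1,$$
$$Tu=2u'+6u(1)+9\int_0^1u,\qquad D(T)=\{u\in H^1:u(0)=0\}.$$
We apply Lemma 4 with $\rho=3$, $V=H_0^1$, $V_1=D(T)$, $\gamma(u)=u(1)$ and $T_0=T$.

Integration gives $\langle Tu,u\rangle=(u(1)+3\int_0^1u)^2$, which is (11). For $u\in H_0^1$,
$$\Big(\int_0^1u\Big)^2=\Big(\int_0^1(\tfrac12-\theta)u'(\theta)\,d\theta\Big)^2\le\frac1{12}\|u'\|^2,$$
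which implies (9). For $u(\theta)=\theta(1-\theta)$ one has $\|u'\|^2=\frac13<\frac12=2\langle\rho,u\rangle^2$, which gives (10).

If $\varphi_R(x,x^*)<+\infty$, then $|\langle Ru,x\rangle|$ is bounded on $D(R)$ by a multiple of $\|u'\|$. By the Riesz theorem there is $\tilde x\in H_0^1$ with $\langle Ru,x\rangle=\langle u',\tilde x'\rangle=\langle Ru,\tilde x\rangle$ for all $u\in D(R)$. As $R$ is onto, $x=\tilde x\in V$.

Finally, $\mathrm{id}+S$ and $\mathrm{id}+T$ are compact perturbations of the isomorphisms $u\mapsto-u''$ and $u\mapsto2u'$ from the respective Sobolev spaces onto $L^2$. They are injective by monotonicity, hence surjective. So $S$ and $T$ are themselves maximal monotone. Their sum is the Dirichlet Laplacian, and no pair of representative functions fulfills the closedness condition.

### 4.4 The subdifferential case

In the following result only the sum is required to be a subdifferential. The decompositions range over arbitrary maximal monotone operators, as before.

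**Corollary 3.** *Let $g:\mathbb R^n\to\overline{\mathbb R}$ be proper, convex and lower semicontinuous. The statements of Theorem 1 hold for $R=\partial g$ if and only if $g$ is the sum of an affine function and the indicator function of a translate of a closed convex cone.*

**Proof.** We use Corollary 1, whose condition is invariant under translations of $R$. Let $g=\delta_C$ for a closed convex cone $C$, with negative polar cone $C^-$. Then $\varphi_R=\delta_{C\times C^-}$. Each $(x,x^*)\in C\times C^-$ is the midpoint of the points $(2x,0)$ and $(0,2x^*)$ of $R$, at which $c$ vanishes. This proves sufficiency.

Conversely, assume $\mathrm{epi}\,\varphi_R=\mathrm{co}(\mathrm{epi}\,c_R)$. Let $L$ be the lineality space of $\mathrm{epi}\,g$. Modulo $L$, this closed convex set contains no line, so it has an extreme point. Since $L$ contains no vertical line, the extreme point has a representative of the form $(x_0,g(x_0))$.

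Let $x^*\in\mathrm{dom}\,g^*$. As $\varphi_R(x_0,x^*)\le g(x_0)+g^*(x^*)$, the point $(x_0,x^*)$ is a convex combination of points $(x_i,x_i^*)\in\partial g$, with weights $\lambda_i>0$, such that
$$\sum_i\lambda_i\big(g(x_i)+g^*(x_i^*)\big)\le g(x_0)+g^*(x^*).$$
Convexity of $g$ and $g^*$ forces $\sum_i\lambda_ig(x_i)=g(x_0)$. By extremality, $(x_i,g(x_i))-(x_0,g(x_0))\in L$. Hence $\partial g(x_i)=\partial g(x_0)$ for all $i$, and so $x^*\in\partial g(x_0)$.

Thus $\mathrm{dom}\,g^*\subseteq\partial g(x_0)$. It follows that $g(x_0+\cdot)-g(x_0)$ is the support function of $\mathrm{dom}\,g^*$, so $\mathrm{dom}\,g-x_0$ is a convex cone. By symmetry, $\mathrm{dom}\,g\subseteq\partial g^*(x_0^*)$ for some $x_0^*$. Therefore $g$ is affine on its domain, which is then closed by lower semicontinuity. $\square$

**Remark 3.** In [5, Example 1], which separates the closedness conditions from $(IP)$, the sum is the normal cone operator of $\{0\}\subseteq\mathbb R^2$. It belongs to the class in Corollary 3, so every decomposition of it fulfills every closedness condition.

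## 5 Some open questions

Corollary 3 lists the subdifferentials on $\mathbb R^n$ for which $\mathrm{epi}\,\varphi_R=\mathrm{co}(\mathrm{epi}\,c_R)$. We do not know whether every maximal monotone operator on $\mathbb R^n$ with this property is a translate of a cone on which $c$ vanishes.

For sums on a fixed space, Corollary 2 gives a complete answer for densely defined linear operators. For nonlinear $R$, the proof of Theorem 4 needs a nonzero $\rho$ satisfying (9). It remains to determine which other maximal monotone operators, whose domain has a proper dense affine hull, are sums that violate every closedness condition.
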